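# Sharp limits on the accuracy of performative predictions under proper and improper scoring rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who is paid by a scoring rule can profit from misreporting when the report affects the outcome. Suppose there are $n$ outcomes, whose distribution is an unknown $L$-Lipschitz function of the report. Oesterheld et al. (2023) showed that a strictly proper rule can make the Euclidean error arbitrarily small when $n=2$, while an error of about $(\sqrt6/192)L$ is unavoidable when $n=3$ and $L$ is small. We determine the optimal constant for every $n$. With $\rho_n=\sqrt{1/2-1/n}$, the best worst-case error is $\rho_nL(1-O(L^2))$, uniformly in $n$. This holds both for strictly proper rules and for arbitrary rules. For arbitrary rules, we also determine the best error within a factor $\sqrt2$ for every $L$, and show that it tends to exactly $\rho_n$ as $L\to\infty$. Strictly proper rules cannot reach this limit for any $n\ge3$. With three outcomes, their limit is exactly $\frac32\rho_3$.

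## 1 Introduction

A published forecast can change what happens. A forecaster who understands this may give up some accuracy in order to steer events toward outcomes that score well. Forecasts that affect their own target are called *performative* (Perdomo et al., 2020). They are a concern whenever a capable predictor, human or artificial, is rewarded for predictions on which others act.

Oesterheld, Treutlein, Cooper and Hudson (2023) asked how much of this distortion can be removed by choosing the scoring rule. They found that the answer depends on the number of outcomes. Let $L$ bound the sensitivity of the outcome distribution to the report. With two outcomes, the error can be made as small as desired (their Theorem 5). With three, every strictly proper rule allows an error of at least $(\sqrt6/192-o(1))L$ as $L\to0$ (their Theorem 7 and its proof). Their upper bound for the quadratic rule is $\sqrt{1-1/n}\,L$. For three outcomes, these two bounds differ by a factor of 64.

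This leaves open what the best rule achieves, how the answer depends on $n$, and whether it helps to give up properness. We show that the governing quantity is the distance from the center of the probability simplex to its edges,
$$\rho_n:=\sqrt{\tfrac12-\tfrac1n}.$$
The binary case is special because $\rho_2=0$.

**Contributions.** Section 3 defines the best achievable error. Section 4 states the main theorem: **the optimal constant is $\rho_n$ for every number of outcomes**. For $n=3$, this raises the earlier lower bound by a factor of 32 and halves the upper bound given by the quadratic rule. The same constant governs the distance to the fixed point.

Section 5 gives the lower bound. **It applies to all scoring rules**, with no assumption of properness or continuity.

Section 6 constructs **strictly proper rules that approach the optimal constant**, and improper rules that are **asymptotically optimal both as $L\to0$ and as $L\to\infty$**.

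Section 7 shows that **strictly proper rules are suboptimal for large $L$ whenever $n\ge3$**, and computes the loss exactly for $n=3$.

Sections 8 and 9 discuss related work and open questions. Appendix A contains the proofs.

## 2 Background

**Scoring rules.** Let $\Delta$ be the set of distributions on $\{1,\dots,n\}$, where $n\ge2$. A *scoring rule* is any function $S:\Delta\times\{1,\dots,n\}\to[-\infty,\infty)$. The expected score of report $p$ under distribution $q$ is $S(p,q):=\sum_iq_iS(p,i)$, where $0\cdot(-\infty)=0$. The rule is *proper* if $S(q,q)\ge S(p,q)$ for all $p,q$, and *strictly proper* if equality forces $p=q$.

For a strictly proper rule, $G(q):=S(q,q)$ is finite and strictly convex. Conversely, every differentiable strictly convex $G$ *generates* a strictly proper rule
$$S(p,q)=G(p)+\nabla G(p)\cdot(q-p);$$
see Gneiting and Raftery (2007).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $t_+$ for $\max(t,0)$. The vertices of $\Delta$ are $e_1,\dots,e_n$, and $c$ is the uniform distribution. Gradients lie in $\mathcal T:=\{w\in\mathbb R^n:\sum_iw_i=0\}$. Interiors, balls and hyperplanes are taken within the affine hull of the simplex.

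## 3 Problem setting

We use the model of Oesterheld et al. (2023). An *environment* is a map $f:\Delta\to\Delta$, where $f(p)$ is the distribution of the outcome after report $p$. The expert knows $f$. The principal, who chooses $S$, knows only that $f$ is $L$-Lipschitz.

A report is *optimal* if it maximizes $S(p,f(p))$. It is *$\varepsilon$-accurate* if $|f(p)-p|\le\varepsilon$. Thus the $0$-accurate reports are the fixed points of $f$.

**Definition 1.** A rule *guarantees $\varepsilon$ at level $L$* if, in every $L$-Lipschitz environment, an optimal report exists and all optimal reports are $\varepsilon$-accurate. Let $E_n(L)$ be the infimum of the values $\varepsilon$ guaranteed by some rule. Let $E_n^{\rm sp}(L)$ be the same infimum over strictly proper rules.

Both quantities are nondecreasing in $L$, and $E_n\le E_n^{\rm sp}$. It would not be enough to require one accurate optimal report: under a constant rule, every fixed point is optimal. For strictly proper rules, however, our lower bounds hold even when ties are broken in the principal's favor.

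## 4 The best achievable bound on the deviation from fixed points

Define the continuous function
$$\kappa(L):=\begin{cases}L/\sqrt{1+3L^2},&0<L\le1,\\[2pt] L/(1+L),&L\ge1.\end{cases}$$

**Theorem 1.** *For all $n\ge2$ and $L>0$,*
$$\rho_n\,\kappa(L)\ \le\ E_n(L)\ \le\ \frac{\rho_nL}{\sqrt{1+L^2}}
\qquad\text{and}\qquad
\rho_n\,\kappa(L)\ \le\ E_n^{\rm sp}(L)\ \le\ \rho_nL .$$
*In particular,*
$$\lim_{L\to0}\frac{E_n^{\rm sp}(L)}{L}=\lim_{L\to0}\frac{E_n(L)}{L}=\lim_{L\to\infty}E_n(L)=\sqrt{\frac12-\frac1n}.$$

The theorem combines Theorems 2, 3 and 4 below. The bounds are close well before the limits are reached. For $L\le0.1$, they determine both quantities to within $1.5\%$, for every $n$. The two bounds on $E_n(L)$ never differ by more than a factor $\sqrt2$.

When $L<1$, the environment has a unique fixed point $p^*$. Define $D_n(L)$ and $D_n^{\rm sp}(L)$ as in Definition 1, with $|p-p^*|$ in place of $|f(p)-p|$. The triangle inequality gives
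$$(1-L)|p-p^*|\le|f(p)-p|\le(1+L)|p-p^*|,$$
so Theorem 1 has the following consequence.

**Corollary 1.** *For $0<L<1$,*
$$\frac{\rho_n\kappa(L)}{1+L}\le D_n(L)\le D_n^{\rm sp}(L)\le\frac{\rho_nL}{1-L}.$$
*Hence $D_n(L)/L$ and $D_n^{\rm sp}(L)/L$ both tend to $\rho_n$ as $L\to0$.*

## 5 Incentives to mispredict under every scoring rule

**Theorem 2.** *Let $n\ge3$, $L>0$ and $0<\varepsilon<\rho_n\kappa(L)$.*

*(i) No scoring rule guarantees $\varepsilon$ at level $L$.*

*(ii) For every strictly proper rule, there is an $L$-Lipschitz environment in which the expected score of some report exceeds the supremum of the expected scores of all $\varepsilon$-accurate reports.*

The proof uses a set $\Gamma$ of pairs, each consisting of a report and a distribution. This set does not depend on the rule. Every pair in $\Gamma$ occurs in an environment whose accurate pairs all lie in $\Gamma$.

For a fixed report, the distributions allowed by $\Gamma$ are cut out of a slightly shrunken simplex by an accuracy constraint and a single linear inequality. One linear inequality can create extreme points only on the edges of the simplex, and these are about $\rho_n$ away from the center. We choose $\Gamma$ so that the accuracy constraint is tight at every extreme point. Since expected scores are affine in the distribution, the highest scores in $\Gamma$ occur at its least accurate pairs.

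## 6 Scoring rules that match the lower bound

**Theorem 3.** *For every $n\ge2$ and $r'>\rho_n$, there is a bounded, continuous, strictly proper rule that guarantees $r'L$ at level $L$, simultaneously for all $L>0$.*

A principal can therefore approach the optimal constant without knowing $L$.

The idea is as follows. When $G$ grows steeply, the error is controlled by $L$ times the largest radius of curvature of the level surfaces of $G$. Spheres centered at $c$ must grow to radius $\sqrt{1-1/n}$ before they cover the simplex. But once their radius exceeds $\rho_n$, the uncovered region falls apart into $n$ separate corners. In each corner, we stop enlarging the sphere and slide it toward the vertex.

The centers of these spheres form a tree, consisting of the segments from $c$ to the vertices. Moving each report toward the center of its sphere introduces a bias. It also reduces the expert's influence along the sphere. If a fraction $\theta$ of the radius is kept, the bias is about $(1-\theta)\rho_n$ and the remaining error is about $\theta L\rho_n$. The two are nearly orthogonal, so the best choice is $\theta=1/(1+L^2)$.

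**Theorem 4.** *For every $n\ge2$, $L>0$ and $\varepsilon>\rho_nL/\sqrt{1+L^2}$, there is a bounded scoring rule that guarantees $\varepsilon$ at level $L$.*

## 7 Are strictly proper rules the right choice?

By Theorem 1, strict properness costs nothing to first order when the expert has little influence. This changes when the influence is large.

**Theorem 5.** *For every $n\ge3$,*
$$\lim_{L\to\infty}E_n^{\rm sp}(L)\ \ge\ \rho_n\max\left\{\frac n{n-1},\ \sqrt{\frac{9(n-1)}{8n}}\right\}\ >\ \lim_{L\to\infty}E_n(L).$$
*For three outcomes, $E_3^{\rm sp}(L)\le\sqrt6/4$ for all $L$. Therefore*
$$\lim_{L\to\infty}E_3^{\rm sp}(L)=\frac{\sqrt6}4=\frac32\,\rho_3 .$$

The second term in the maximum shows that the gap does not vanish as $n$ grows.

For large $L$, the rule of Theorem 4 confines the expert to a thin neighborhood of the tree. A strictly proper rule cannot do this, since each report must be optimal in some constant environment. The proof exploits this near two suitably chosen points of the simplex.

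## 8 Related work

**Scoring rules under performativity.** Chan (2022) studied binary predictions under particular models of influence. The closest work is Oesterheld et al. (2023), whose Theorem 7 is the strongest published lower bound that we know of in this model. Our Theorems 2 and 3 strengthen their Theorems 7 and 5.

Several of our ingredients come from that paper. Lemma 1 is the directional derivative argument of their Theorem 3, adapted to Lipschitz environments. They used steep generators in the binary case. Their lower bound caps the scores of all accurate reports and then exhibits a better report, as ours do. In Lemma 5 we also reuse their step of maximizing $G$ over a ball.

**Other mechanisms.** Othman and Sandholm (2010) studied forecasts that affect the outcome through a decision. Boeken et al. (2025) prove a qualitative impossibility theorem for conditional performative forecasts, and recover correct forecasts by scoring with unbiased estimates of a divergence. Hudson (2025) uses competition between forecasters. Lovén and Tarkoma (2026) study an expert with a separate stake in the decision that the report triggers. These works do not determine the best error achievable with one expert, one observed outcome and a Lipschitz environment.

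**Performative stability.** Perdomo et al. (2020) introduced performative optimality and stability. For strictly proper rules, stable reports are fixed points. Our lower bounds concern experts who optimize performatively, so they do not restrict procedures that seek stable points.

**Geometry.** Making a function with curved level sets convex by composing it with a steep increasing function is a classical device; see Kannai (1977). Mapping a body onto a nearby low-dimensional complex, as in Theorem 4, is the idea behind Alexandrov widths. We need no results from either subject.

## 9 Conclusion and future work

The distance from the center of the simplex to its edges determines the best achievable accuracy under weak performativity. For arbitrary rules, it also determines the limit under strong performativity.

We have not found the exact values of $E_n(L)$ and $E_n^{\rm sp}(L)$ at intermediate $L$ for $n\ge3$, or the large-$L$ limit of $E_n^{\rm sp}(L)$ for $n\ge4$. Our rules also have stakes that vary enormously over the simplex. Oesterheld et al. (2023, Theorem 6) show that accurate proper rules for binary predictions must have this feature. It would be useful to know the best accuracy when this variation is limited.

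## References

P. Boeken, O. Zoeter, and J. M. Mooij. Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. *NeurIPS*, 2025. arXiv:2510.21335.

A. Chan. Scoring rules for performative binary prediction. arXiv:2207.02847, 2022.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

R. Hudson. Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732, 2025.

Y. Kannai. Concavifiability and constructions of concave utility functions. *Journal of Mathematical Economics*, 4(1):1–56, 1977.

L. Lovén and S. Tarkoma. The endogeneity of miscalibration: Impossibility and escape in scored reporting. arXiv:2605.07671, 2026.

C. Oesterheld, J. Treutlein, E. Cooper, and R. Hudson. Incentivizing honest performative predictions with proper scoring rules. *UAI*, PMLR 216:1564–1574, 2023. arXiv:2305.17601.

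A. Othman and T. Sandholm. Decision rules and decision markets. *AAMAS*, pages 625–632, 2010.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, PMLR 119:7599–7609, 2020.

## A Proofs

### A.1 Preliminaries

Write $\rho=\rho_n$. In Sections A.1–A.3, we identify $p\in\Delta$ with $y=p-c$, a point of $K:=\Delta-c\subset\mathcal T$, and we write $p_i(y)=y_i+1/n$. Since $|y|^2=|p|^2-1/n$, we have two facts.

* **(F1)** Every point on an edge of $K$ has norm at least $\rho$. Indeed, $|p|^2\ge1/2$ when $p$ has at most two nonzero entries.
* **(F2)** If $|y|>\rho$, then $p_i(y)>1/2$ for exactly one $i$. Indeed, $|p|^2\le\max_ip_i$.

Call a report $x$ *finite* if all of its $n$ scores are finite. In that case $S(x,\cdot)$ is affine, and we denote its gradient by $g_x\in\mathcal T$. Otherwise $S(x,q)=-\infty$ for every interior $q$.

**Lemma 1.** *Let $S$ be generated by a $C^2$ function $G$, and let $F:K\to K$ be Lipschitz. Then $S(y,F(y))$ attains its maximum. At any maximizer $y$, the vector $w=F(y)-y$ satisfies*
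$$\nabla^2G(y)[w,w]\le|\nabla G(y)|\,\limsup_{t\downarrow0}\frac{|F(y+tw)-F(y)|}{t}.$$

*Proof.* The maximum exists by continuity. Put $q=F(y)$ and $y_t=y+tw$, which lies in $K$ for $t\in[0,1]$. Differentiating $G(y_t)+\nabla G(y_t)\cdot(q-y_t)$ gives
$$S(y_t,q)=S(y,q)+t\,\nabla^2G(y)[w,w]+o(t).$$
Optimality gives
$$S(y,q)\ge S(y_t,F(y_t))\ge S(y_t,q)-|\nabla G(y_t)|\,|F(y_t)-q|.$$
Combine the two, divide by $t$, and let $t\downarrow0$. ∎

### A.2 Proof of Theorem 2

Choose $0<\lambda<L$ and $0<r<\rho$ such that $\varepsilon_0:=r\kappa(\lambda)>\varepsilon$. Abbreviate $\kappa=\kappa(\lambda)$, and put
$$s:=\sqrt{r^2-\varepsilon_0^2},\qquad K':=\frac r\rho K,\qquad
\psi(x):=\begin{cases}s|x|,&\lambda<1,\\[2pt] (s^2+|x|^2)/2,&\lambda\ge1.\end{cases}$$
The simplex $K'$ lies in the interior of $K$. In both cases, $s|x|\le\psi(x)\le(s^2+|x|^2)/2$. Define
$$\Gamma:=\{(x,q)\in K\times K':\ |q-x|\le\varepsilon_0,\ \ x\cdot q\le\psi(x)\}.$$
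Each section $\Gamma_x:=\{q:(x,q)\in\Gamma\}$ is compact and convex.

**Lemma 2.** *Every extreme point $q$ of $\Gamma_x$ satisfies $|q-x|=\varepsilon_0$.*

*Proof.* Suppose $q\in\Gamma_x$ and $|q-x|<\varepsilon_0$. Then
$$|q|^2=|q-x|^2+2x\cdot q-|x|^2<\varepsilon_0^2+s^2=r^2.$$
By (F1), $q$ lies in the relative interior of a face of $K'$ of dimension at least two. Some $w\ne0$ parallel to that face satisfies $x\cdot w=0$. Then $q\pm tw\in\Gamma_x$ for small $t$, so $q$ is not extreme. ∎

For $(x,q)\in\Gamma$, define
$$f_{x,q}(y):=\big(|q|-\lambda|y-x|\big)_+\frac q{|q|},$$
with $f_{x,0}:=0$. This is a $\lambda$-Lipschitz map from $K$ to $K'$, and $f_{x,q}(x)=q$.

**Lemma 3.** *For $(x,q)\in\Gamma$ and $y\in K$, we have $y\cdot f_{x,q}(y)\le\psi(y)$. Hence $(y,f_{x,q}(y))\in\Gamma$ whenever $y$ is $\varepsilon_0$-accurate for $f_{x,q}$.*

*Proof.* Put $q'=f_{x,q}(y)$, $t=|q|$ and $d=|y-x|$. The claim is trivial if $q'=0$ or $y=0$. So assume that $y\neq0$ and $|q'|=t-\lambda d>0$.

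*Case $\lambda\ge1$.* Here $\kappa=\lambda/(1+\lambda)$. Let $\xi=|q-x|$, $\xi'=|q'-y|$ and $H(u)=\sqrt{s^2+u^2}$. The hypothesis $x\cdot q\le\psi(x)$ says that $t\le H(\xi)$. The claim says that $|q'|\le H(\xi')$.

This is clear if $\xi'\ge\xi$. Otherwise, the triangle inequality gives $\xi-\xi'\le(1+\lambda)d$. Since $H'\le\varepsilon_0/r=\kappa$ on $[0,\varepsilon_0]$,
$$|q'|=t-\lambda d\le H(\xi)-\kappa(\xi-\xi')\le H(\xi').$$

*Case $\lambda<1$.* Here $\kappa^2=\lambda^2(1-3\kappa^2)$ and $\kappa<1/2$, so $\varepsilon_0<s$. The claim is clear if $t\le s$. Assume $t>s$, which forces $a:=|x|>0$. The definition of $\Gamma$ gives
$$t^2-s^2\le\varepsilon_0^2-(s-a)^2,\tag{1}$$
and in particular $t\le r$.

Put $\mu=\lambda s/r$. We claim that
$$(s-a)^2+\mu^2a^2\ \ge\ \frac{s^2\mu^2}{1+\mu^2}\ \ge\ \varepsilon_0^2.\tag{2}$$
The first inequality follows by minimizing over $a$. Since $s^2=r^2(1-\kappa^2)$, the second is equivalent to $\lambda^2(1-\kappa^2)(1-2\kappa^2)\ge\kappa^2$. This holds because $(1-\kappa^2)(1-2\kappa^2)\ge1-3\kappa^2$.

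Define $\omega\in(0,\pi/2)$ by $\cos\omega=s/t$. By (1) and (2), $\sqrt{t^2-s^2}\le\mu a$, and therefore
$$t\tan\omega\le t\mu a/s\le\lambda a.\tag{3}$$

The angle between $x$ and $q$ is at least $\omega$, because $x\cdot q\le sa$. If the angle between $y$ and $q$ is also at least $\omega$, then $y\cdot q'\le s|y|$ and we are done.

Otherwise, write that angle as $\omega-\gamma$ with $0<\gamma\le\omega$. The angle between $x$ and $y$ is at least $\gamma$, so $d\ge a\sin\gamma$. Put $u=\tan\omega\sin\gamma$. By (3), $|q'|\le t(1-u)$. Also $\cos(\omega-\gamma)\le(1+u)\cos\omega$. Hence
$$y\cdot q'\le|y|\,t(1-u^2)\cos\omega\le s|y|.\qquad∎$$

*Proof of Theorem 2.* Suppose that $S$ is a counterexample to (i) or to (ii). In either case:

**(H)** In every $L$-Lipschitz environment, no report scores more than the supremum over $\varepsilon$-accurate reports.

*Step 1: a finite threshold.* In either case, every constant environment has an optimal report, and all of its optimal reports are $\varepsilon$-accurate. Taking the constant to be each vertex in turn shows that $S$ is bounded above.

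Let $x_0$ be optimal for $f\equiv0$. Then $|x_0|\le\varepsilon$, so $(x_0,0)\in\Gamma$. Moreover, $x_0$ is finite. Otherwise all reports would be optimal for $f\equiv0$, including the vertices, whose norm exceeds $\varepsilon$. Thus
$$v:=\sup_{(x,q)\in\Gamma}S(x,q)$$
is a real number.

*Step 2: a uniform margin.* Choose $\beta>0$ and then $\delta>0$ so small that the closed $\delta$-neighborhood of $K'$ lies in $K$, and
$$\lambda+\delta/\beta\le L,\qquad\varepsilon_0-(1+\lambda)\beta-\delta>\varepsilon.$$
We claim that
$$S(x,q)+\delta|g_x|\le v\qquad\text{for all }(x,q)\in\Gamma\text{ with }x\text{ finite}.\tag{4}$$
Since $S(x,\cdot)$ is affine, we may assume that $q$ is an extreme point of $\Gamma_x$. For $w\in\mathcal T$ with $|w|\le\delta$, consider
$$f(y):=f_{x,q}(y)+\big(1-|y-x|/\beta\big)_+\,w.$$
This is an $L$-Lipschitz map from $K$ to $K$.

If $|y-x|\le\beta$, then Lemma 2 gives $|f(y)-y|\ge\varepsilon_0-(1+\lambda)\beta-\delta>\varepsilon$. So every $\varepsilon$-accurate report $y$ has $f(y)=f_{x,q}(y)$, and by Lemma 3 it scores at most $v$. Now (H) yields $S(x,q+w)\le v$. Maximizing over $w$ proves (4).

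*Step 3: the contradiction.* Take $(x_k,q_k)\in\Gamma$, for $k\ge1$, with $x_k$ finite and $S(x_k,q_k)\to v$. By (4), $g_{x_k}\to0$, so $S(x_k,0)\to v$. Optimality of $x_0$ gives $S(x_0,0)\ge v$. Applying (4) to $(x_0,0)$, we conclude that $S(x_0,\cdot)$ is identically $v$.

Suppose $S$ is a counterexample to (i). Let $q$ be an extreme point of $\Gamma_{x_0}$, and consider the environment $f_{x_0,q}$. By Lemma 3 and (H), no report scores more than $v$. So $x_0$ is optimal. By Lemma 2, its error is $\varepsilon_0>\varepsilon$, a contradiction.

Suppose $S$ is a counterexample to (ii). Then $S$ is strictly proper and $x_0=0$. For small $q\ne0$, we have $(q,q)\in\Gamma$ and $S(q,q)>S(0,q)=v$. This contradicts the definition of $v$. ∎

### A.3 Proofs of Theorems 3 and 4

Fix $r>\rho$. Let $u_i$ be the unit vector pointing toward the $i$th vertex of $K$, and let $C_i:=\{y\in K:p_i(y)\ge1/2\}$.

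For $y\in C_i$, write $y=\alpha u_i+y^\perp$ with $y^\perp\perp u_i$. Then $0\le\alpha<1$. The distribution $p(y)$ is a mixture of $e_i$ and a point of the opposite facet, with weight at most $1/2$ on the latter. That facet is orthogonal to $u_i$, is centered on the axis through $u_i$, and has squared circumradius $(n-2)/(n-1)$. Thus
$$|y^\perp|^2\le\frac{n-2}{4(n-1)}\le\frac34\rho^2 .$$
So the functions
$$h:=\sqrt{r^2-|y^\perp|^2}\in[r/2,r],\qquad\varphi_i(y):=\alpha-h$$
are smooth near $C_i$. On $C_i$, we have $\varphi_i(y)>0$ exactly when $|y|>r$.

Define $\varphi(y):=0$ and $z(y):=0$ if $|y|\le r$. If $|y|>r$, let $i$ be the index from (F2), and put
$$\varphi(y):=\varphi_i(y),\qquad z(y):=\varphi_i(y)\,u_i .$$
By (F2), every point with $|y|\ge r$ has a neighborhood in $K$ on which $\varphi=(\varphi_i)_+$ and $z=(\varphi_i)_+u_i$, for a single $i$. Hence $z:K\to K$ is Lipschitz, and $\varphi^m$ is $C^2$ for $m\ge3$. Also $|y-z(y)|\le r$ everywhere.

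Suppose $|y|\ge r$. Then $y-z(y)=hu_i+y^\perp$. For $w\in\mathcal T$, direct differentiation gives
$$\nabla\varphi_i=\frac{y-z(y)}h,\qquad
\nabla^2\varphi_i[w,w]=\frac{|w^\perp|^2}h+\frac{(y^\perp\cdot w^\perp)^2}{h^3}=\frac{|w-\sigma u_i|^2}h,\tag{5}$$
where $\sigma:=\nabla\varphi_i\cdot w$.

**Lemma 4.** *For every $\eta\in(0,1)$, there is a $C^2$ function $G$ on $K$ with the following property. For each $y\in K$ there is $a>0$ such that, for all $w\in\mathcal T$ and with $N:=(y-z(y))\cdot w$,*
$$|\nabla G(y)|\le a(r+\eta),\qquad\nabla^2G(y)[w,w]\ge a\Big((1-\eta)|w|^2+\frac{N^2}\eta\Big).\tag{6}$$
*In particular, $G$ is strictly convex.*

*Proof.* Put $k=1/\eta$ and $\delta=\eta/2$. Choose an integer $m\ge1+2(1+r^2)/(\eta r)$, so that $m\ge5$. Then choose $M$ with $2ke^k\le\eta Mm\delta^{m-1}/r$. Let
$$G:=G_0+MG_1,\qquad G_0(y):=e^{k|y|^2},\qquad G_1(y):=\varphi(y)^m.$$

*The first term.* With $a_0=2kG_0(y)$, we have
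$$\nabla G_0=a_0y,\qquad\nabla^2G_0[w,w]=a_0\big(|w|^2+2k(y\cdot w)^2\big).$$
If $\varphi(y)\le\delta$, then $|z(y)|\le\delta$. This gives $|y|\le r+\delta$ and $N^2\le2(y\cdot w)^2+2\delta^2|w|^2$. Since $2k\delta^2\le\eta$, the function $G_0$ satisfies (6) at such points, with $a=a_0$.

*The second term.* Where $\varphi=0$, the gradient and Hessian of $G_1$ vanish, and we set $a_1=0$. Where $\varphi>0$, set $a_1=m\varphi^{m-1}/h$. By (5), $|\nabla G_1|=a_1r$ and
$$\nabla^2G_1[w,w]=a_1\Big(\frac{(m-1)h}{\varphi}\,\sigma^2+|w-\sigma u_i|^2\Big).$$
We have $|w-\sigma u_i|^2\ge(1-\eta)|w|^2-\sigma^2/\eta$. The choice of $m$ gives $(m-1)h/\varphi\ge(1+r^2)/\eta$. Finally, $r^2\sigma^2\ge h^2\sigma^2=N^2$. So $G_1$ satisfies the inequalities (6) everywhere, with $a=a_1$.

*The sum.* Where $\varphi\le\delta$, take $a=a_0+Ma_1$. Where $\varphi>\delta$, take $a=Ma_1$. The latter works because $\nabla^2G_0$ is positive definite and $|\nabla G_0|\le2ke^k\le\eta Ma_1$. ∎

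Let $S_\eta$ be the strictly proper rule generated by this $G$. It is bounded and continuous.

*Proof of Theorem 3.* Let $f$ be $L$-Lipschitz. By Lemma 1, an optimal report $y$ for $S_\eta$ exists. For any such report, Lemma 1 and (6) show that $w=f(y)-y$ satisfies
$$(1-\eta)|w|^2\le(r+\eta)L|w|.$$
Choose $r\in(\rho,r')$, and then $\eta$ with $(r+\eta)/(1-\eta)\le r'$. Neither choice depends on $L$. ∎

*Proof of Theorem 4.* Choose $r>\rho$ with $rL/\sqrt{1+L^2}<\varepsilon$. Put
$$\theta:=\frac1{1+L^2},\qquad\pi(y):=\theta y+(1-\theta)z(y)\in K.$$

*The map $\pi$ is injective.* Suppose $\pi(y)=\pi(y')$. If both points have norm at most $r$, then $y=y'$. So let $|y|>r$ and $y\in C_i$. The unique largest coordinate of $\pi(y)$ is the $i$th. Hence either $|y'|\le r$ or $y'\in C_i$.

In both cases $z(y)$ and $z(y')$ are multiples of $u_i$. So $y$ and $y'$ have the same component orthogonal to $u_i$, and the same value of $h$. For each of the two points, the $u_i$-component of its image is $\theta\alpha+(1-\theta)(\alpha-h)_+$, where $\alpha$ is its own $u_i$-component. This expression is strictly increasing in $\alpha$, so $y=y'$.

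*The rule.* For each outcome $j$, define $S(\pi(y),j):=S_\eta(y,j)$. Give every report outside $\pi(K)$ a constant score below the minimum of $S_\eta$.

Let $f$ be $L$-Lipschitz, and put $F=f\circ\pi$. The optimal reports are exactly the points $\pi(y)$ for which $y$ maximizes $S_\eta(y,F(y))$. Such points exist by Lemma 1.

*The error.* Fix a maximizer $y$, and let $w=F(y)-y$ and $N=(y-z(y))\cdot w$. Then
$$\limsup_{t\downarrow0}\frac{|z(y+tw)-z(y)|}t\le\frac{2|N|}r .$$
Indeed, the left side vanishes if $|y|<r$, and is at most $|N|/h$ otherwise, by (5). Lemma 1 and (6) now give
$$(1-\eta)|w|^2+\frac{N^2}\eta\le L(r+\eta)\Big(\theta|w|+\frac{2|N|}r\Big).\tag{7}$$

In what follows, implied constants depend only on $r$ and $L$. Since $|w|\le\sqrt2$ and $|N|\le\sqrt2\,r$, the right side of (7) is $O(1)$. So $|N|=O(\eta^{1/2})$. Substituting this into (7) gives $|w|^2\le Lr\theta|w|+O(\eta^{1/2})$, and hence $|w|\le Lr\theta+O(\eta^{1/4})$. Therefore
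$$
\begin{aligned}
|f(\pi(y))-\pi(y)|^2&=|w+(1-\theta)(y-z(y))|^2\\
&\le|w|^2+2|N|+(1-\theta)^2r^2\\
&\le r^2\big(L^2\theta^2+(1-\theta)^2\big)+O(\eta^{1/4})\\
&=\frac{r^2L^2}{1+L^2}+O(\eta^{1/4}).
\end{aligned}
$$
For small $\eta$, this is less than $\varepsilon^2$, uniformly in $f$. ∎

### A.4 Proof of Theorem 5

**Lemma 5.** *Let $x_0$ be an interior point of $\Delta$, and let $R>0$. Suppose that every hyperplane through $x_0$ contains a point of $\Delta$ at distance at least $R$ from $x_0$. Then $\lim_{L\to\infty}E_n^{\rm sp}(L)\ge R$.*

*Proof.* Move the origin to $x_0$, and fix $0<\varepsilon<R$. Choose $b>0$ such that the closed ball of radius $b$ about $0$ lies in the interior of the simplex. Choose $\delta\in(0,b/2)$ so small that $\delta':=2\delta(1+R/b)$ satisfies $R-\delta'-\delta>\varepsilon$. Then take $L$ so large that
$$\frac3L\le\delta,\qquad R-\delta'-\delta-\frac3L>\varepsilon,\qquad R\sqrt{\frac6{L\delta}}\le\frac\delta2.\tag{8}$$
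These choices do not depend on the rule.

*The environment.* Let $S$ be strictly proper, with $G(q)=S(q,q)$. All interior reports are finite, and $G$ is continuous on the interior. By strict convexity, the maximum $v$ of $G$ on the ball $B=\{q:|q|\le\delta\}$ is attained at a point $y=\delta\nu$ with $|\nu|=1$, and $G(0)<v$.

On $B$ we have $S(y,\cdot)\le G\le v=S(y,y)$. So $g:=g_y$ equals $|g|\nu$. It is nonzero, because $S(y,0)<v$.

By hypothesis and convexity, the simplex contains a point $q_0\perp\nu$ with $|q_0|=R$. It also contains
$$q_1:=(1-2\delta/b)q_0+2\delta\nu .$$
We have $|q_1-q_0|\le\delta'$ and $S(y,q_1)=v+\delta|g|$.

The polygonal path from $q_1$ through $q_0$ to $0$ has length at most $\delta'+R<2\sqrt2<3$. Let $f(x)$ be the point at arc length $L|x-y|$ along this path, or $0$ if the path has ended. Then $f$ is $L$-Lipschitz, and the report $y$ scores $v+\delta|g|$.

*Accurate reports score less.* Let $x$ be $\varepsilon$-accurate, and put $d=|x-y|$. If $d\ge3/L$, then $f(x)=0$, and $x$ scores at most $G(0)<v$.

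Suppose $d<3/L$. By (8), $x$ is an interior point, and its distance from the segment $[q_1,q_0]$ exceeds $\varepsilon$. So $f(x)\in[q_0,0]$. Put $A=|g|+|g_x|$. Since $S(x,\cdot)\le v$ on $B$,
$$S(x,0)\le v-\delta|g_x|.$$
Since $G(x)\ge S(y,x)\ge v-d|g|$,
$$S(x,0)=G(x)-g_x\cdot x\ge v-\delta\,g_x\cdot\nu-dA.$$
Together these give $|g_x|-g_x\cdot\nu\le dA/\delta$. The component $g_x^\perp$ orthogonal to $\nu$ therefore satisfies
$$|g_x^\perp|^2=(|g_x|-g_x\cdot\nu)(|g_x|+g_x\cdot\nu)\le2dA^2/\delta.$$
Using (8) again,
$$S(x,f(x))\le S(x,0)+R|g_x^\perp|\le v-\delta|g_x|+\frac{\delta A}2\le v+\frac{\delta|g|}2 .$$
So $y$ beats every $\varepsilon$-accurate report, and $S$ does not guarantee $\varepsilon$ at level $L$. ∎

*Proof of Theorem 5.* We return to the original coordinates on $\Delta$.

*First lower bound.* A hyperplane through an interior point has vertices strictly on both sides. So it meets some edge $[e_1,e_j]$. Let $c'$ be the center of the facet opposite $e_1$. Its squared distance from such an edge is
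$$\min_{t\in[0,1]}\Big((1-t)^2+t^2+\frac{1-2t}{n-1}\Big)=\frac12-\frac1{2(n-1)^2}=\Big(\frac n{n-1}\Big)^2\rho^2 .$$
Apply Lemma 5 at interior points tending to $c'$.

*Second lower bound.* Let $x=\frac14e_1+\frac34c$. Its coordinates other than the first equal $\beta:=3/(4n)$. Consider a hyperplane $\{\ell=0\}$ through $x$, where $\ell$ is affine.

Suppose first that $\ell(e_2),\dots,\ell(e_n)$ do not all have the same strict sign. Then the hyperplane contains a point $q$ on an edge that avoids $e_1$, and
$$|q-x|^2\ge\frac12-2\beta+|x|^2=\frac9{16}\cdot\frac{n-1}n.$$

Otherwise, we may assume that they are all negative. Let $\ell(e_j)$ be the largest of them. Then $\ell(x_1e_1+(1-x_1)e_j)\ge\ell(x)=0>\ell(e_j)$. So the hyperplane contains a point $q\in[e_1,e_j]$ with $q_j\ge1-x_1=(n-1)\beta$. The $n-2$ coordinates of $q$ other than $1$ and $j$ vanish, so
$$|q-x|^2\ge(n-2)^2\beta^2+(n-2)\beta^2=\frac{9(n-1)}{8n}\,\rho^2 .$$
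This is the smaller of the two bounds, since $\rho^2<1/2$. Lemma 5 completes the proof of the lower bound. The strict inequality in the theorem follows from Theorem 1.

*Upper bound for three outcomes.* Let $\mathcal L$ consist of the nine affine functions $p_i$ and $p_i-p_j+\frac14$, for $i\ne j$. The function
$$G_k(p):=\sum_{\ell\in\mathcal L}e^{k\ell(p)}$$
is smooth and strictly convex. Consider the rule it generates, and an $L$-Lipschitz environment $f$. By Lemma 1, optimal reports exist. Let $p$ be one, and put $q=f(p)$.

Choose $\ell\in\mathcal L$ that is maximal at $p$. All members of $\mathcal L$ have gradients of norm at most $\sqrt2$, and $|q-p|\le\sqrt2$. So Lemma 1 gives
$$k^2\big(\ell(q)-\ell(p)\big)^2e^{k\ell(p)}\le18\,kL\,e^{k\ell(p)}.$$
Thus $|\ell(q)-\ell(p)|\le\sqrt{18L/k}$, which tends to $0$ as $k\to\infty$, uniformly in $f$. Since $\Delta^2$ is compact and $\mathcal L$ is finite, it suffices to prove the following claim: if $p,q\in\Delta$, the function $\ell$ is maximal at $p$, and $\ell(q)=\ell(p)$, then $|q-p|\le\sqrt6/4$.

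By symmetry there are two cases.

* Let $\ell=p_1$. Maximality gives $\frac14\le p_2,p_3\le p_1$, and hence $p_2,p_3\le\frac38$. We have $q-p=t(0,1,-1)$, and nonnegativity of $q$ gives $|t|\le\frac38$. So $|q-p|\le3\sqrt2/8<\sqrt6/4$.
* Let $\ell=p_1-p_3+\frac14$. Maximality gives $p_3\le\frac14$ and $p_2\le p_1$, so $p_2\le\frac12$. We have $q-p=t(1,-2,1)$, and $q_2,q_3\ge0$ give $|t|\le\frac14$. So $|q-p|\le\sqrt6/4$.

Hence $E_3^{\rm sp}(L)\le\sqrt6/4=\frac32\rho_3$ for all $L$, which matches the first lower bound. ∎
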